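# Making the Full Linear-Quadratic GAN Monotone by Inverting the Curl

Claude

*Autonomous unpublished manuscript*

## Abstract

*Crossing-the-Curl* solves a game by moving orthogonally to the players' gradient field. Gemp and Mahadevan found that a scalar factor makes this direction strongly monotone on a two-parameter subsystem of the Wasserstein Linear-Quadratic GAN. On the full system, it is not even quasimonotone. We ask which generators and which orthogonal directions make the full system monotone. We show that a symmetric generator matrix, combined with the *inverse* of the curl, gives a strictly monotone map in every dimension and for all data. This pair is essentially unique: for any other convex class of linear generators, including the Cholesky class, no nondegenerate skew-symmetric preconditioner built from the generator is quasimonotone for all data. Finally, we use operator monotone functions to classify the spectral parameterizations of the covariance for which inverting the curl succeeds.

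## 1 Introduction

In the plane, there is one line orthogonal to a given vector, so a player who moves across a game's gradient field chooses only a speed. In higher dimensions there is a whole hyperplane of such directions. This work asks which of them turn a non-monotone game into a monotone problem.

The question comes from Gemp and Mahadevan's analysis [1] of the Wasserstein Linear-Quadratic GAN (LQ-GAN). Their orthogonal direction, *Crossing-the-Curl*, is pseudomonotone when a single variance $a^2$ is learned. After division by $4a^2$, it is strongly monotone. However, it fails to be quasimonotone once the mean or a second dimension is added. They also rule out every nontrivial constant-coefficient combination of it with gradient descent, extragradient and consensus updates. They therefore train in stages.

This leaves open whether the factor $1/4a^2$ is an accident of the plane. It is not, but extending it requires changing the generator, and there is only one way to do so.

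Our contributions are as follows (all proofs are in the appendix):

- An orthogonal direction that is strictly monotone on the entire parameter space of the $N$-d LQ-GAN, mean included (Theorem 1).
- A classification showing that both this direction and its generator are forced, even if only quasimonotonicity is required (Theorem 2).
- A 2-d instance on which no orthogonal direction of any kind is strictly monotone for the Cholesky generator (Proposition 2).
- An exact description of the spectral parameterizations for which the direction remains monotone (Theorem 3).

## 2 GANs & Variational Inequalities

A map $F$ on a convex set is *monotone* if $\langle F(x')-F(x),x'-x\rangle\ge0$ for all $x\ne x'$. It is *strictly* monotone if the inequality is strict, and *$s$-strongly* monotone if the left side is at least $s\|x'-x\|^2$. It is *quasimonotone* if no pair of points satisfies

$$\langle F(x),x'-x\rangle>0>\langle F(x'),x'-x\rangle. \tag{1}$$

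Quasimonotonicity is implied by monotonicity and is preserved under multiplication by a positive function.

Monotonicity says more than convergence of the dynamics $\dot x=-F(x)$. It says that no two trajectories ever separate. It also survives averaging and the addition of convex constraints or penalties, which is why Variational Inequality theory is built on it.

Other work on Gaussian GANs takes different routes. Feizi et al. [2] change the loss, and Daskalakis et al. [3] test optimistic updates on covariance learning. Lei et al. [4] prove global convergence after regularizing the discriminator. Work on hidden games [5, 6] exploits monotonicity in a latent space, which here is the space of moments. Like [1], we ask for monotonicity in the parameters being trained. To our knowledge, no monotone orthogonal direction with the correct equilibrium was known for the full LQ-GAN with general data.

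## 3 The Wasserstein Linear-Quadratic GAN

The data $y\in\mathbb R^N$ has mean $\mu$ and covariance $\Sigma\succ0$. The generator is $z\mapsto Az+b$ with $z\sim\mathcal N(0,I_d)$. The discriminator is $y\mapsto y^\top W_2y+w_1^\top y$ with $W_2$ symmetric. Matrices carry the Frobenius inner product, and $\mathbb P$ is the cone of symmetric positive definite $N\times N$ matrices.

The matrix $A$ must be restricted. The zeros of a continuous monotone map on an open convex set form a convex set, whereas the solutions of $AA^\top=\Sigma$ lie on a sphere.

**Definition 1.** A *generator class* is a relatively open convex set $\mathcal A\subset\mathbb R^{N\times d}$ on which $A\mapsto AA^\top$ is a diffeomorphism onto $\mathbb P$. It is *symmetric* if $\mathcal A=\mathbb PO$ for a fixed $O$ with $OO^\top=I$.

The factor $O$ only re-expresses the noise and preserves distances, so for symmetric classes we take $\mathcal A=\mathbb P$. The Cholesky matrices used in [1] form another generator class. So does $D\mathbb P$ for any invertible $D$.

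Write $w=(W_2,w_1)$ and $\theta=(A,b)$, and let

$$m(\theta)=(AA^\top+bb^\top,\ b),\qquad m^*=(\Sigma+\mu\mu^\top,\ \mu),\qquad g=m(\theta)-m^*.$$

The Jacobian $B=Dm(\theta)$ is invertible. The game is $\min_\theta\max_w-\langle w,g\rangle$, and its map at $x=(w,\theta)$ is

$$F(x)=\big(g,\ -B^\top w\big).$$

The only zero of $F$ is $x^*=(0,m^{-1}(m^*))$. We call this the *full* system. The *centered* system is the $(W_2,A)$-subsystem with $w_1=b=\mu=0$.

## 4 Inverting the Curl

Let $J$ be the Jacobian of $F$. The curl and *Crossing-the-Curl* are

$$C=\frac{J-J^\top}{2}=\begin{bmatrix}0&B\\-B^\top&0\end{bmatrix},\qquad F_{cc}=-CF=\big(BB^\top w,\ B^\top g\big).$$

The curl is skew-symmetric, so $F_{cc}$ is orthogonal to $F$. It depends only on the generator, so unbiased estimates of $F$ give unbiased estimates of $F_{cc}$. We study all nondegenerate preconditioners with these two properties.

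**Definition 2.** A *crossing* is a map $G=K(\theta)F$, where

$$K=\begin{bmatrix}K_D&-R^\top\\R&K_G\end{bmatrix}$$

is skew-symmetric and does not depend on the data, and $R(\theta)$ is invertible. The crossing is *pure* if $K_D=K_G=0$.

The dependence on $\theta$ is arbitrary. Taking $R=B^\top$ in a pure crossing gives $F_{cc}$. Taking $R=B^{-1}$ gives the *inverse-curl map*

$$F_{ic}=C^{-1}F=(C^\top C)^{-1}F_{cc}=\big(w,\ B^{-1}g\big).$$

In the centered 1-d system, $C^\top C=4a^2I$. Thus $F_{ic}$ extends the rescaled map of [1]. Our first result explains why that rescaling had to exist.

**Proposition 1.** *Fix the data, and suppose a crossing $G$ is quasimonotone. Then $BR=\lambda(\theta)M$ for a positive function $\lambda$ and a constant matrix $M$, and $G/\lambda$ is monotone. This holds for any moment map $m$ with invertible Jacobian. See Appendix A.1.*

### 4.1 Discussion & Relation to Other Methods

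*Crossing-the-Curl* was found independently as Symplectic Gradient Adjustment [7]. The direction $C^{-1}F$ is the large-step limit of Competitive Gradient Descent [8]. Its generator component is the Newton direction for $m(\theta)=m^*$. We therefore claim no novelty for the direction itself.

Its flow satisfies $\dot w=-w$ and $\dot g=-g$ for every generator class. Convergence of the flow thus cannot distinguish one generator from another. Monotonicity can.

Proposition 1 is in the spirit of Debreu and Koopmans [9], who showed that quasiconvexity of a separable sum forces convexity of all but one of its terms.

## 5 Analysis of the Full System

### 5.1 Existence: The Symmetric Generator

Let $\mathcal A=\mathbb P$ and $L_A(H)=AH+HA$. Then

$$F_{ic}=\mathbb E_y\Big(W_2,\ \ w_1,\ \ \tfrac12A-L_A^{-1}\big[(y-b)(y-b)^\top\big],\ \ b-y\Big). \tag{2}$$

Evaluating this map requires solving one Lyapunov equation.

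**Theorem 1.** *For the symmetric generator, every $N$ and all data, the following hold.*

1. *$F_{ic}$ has a positive definite Jacobian everywhere, so it is strictly monotone for the full system. The same is true of each single-sample map inside the expectation in (2).*
2. *On the set $\|\Sigma^{-1/2}(b-\mu)\|\le r$, it is $\min\{\frac12,\frac1{1+r^2}\}$-strongly monotone. It is globally $\frac12$-strongly monotone for the centered system, and for the full system when $N=1$.*
3. *$\langle F_{ic}(x),x-x^*\rangle\ge\frac12\|x-x^*\|^2$ for all $x$.*

*See Appendix A.2.*

In particular, $F_{ic}$ is Lipschitz and strongly monotone on every compact convex subset of the parameter space. The mean does not have to be learned first.

The centered case can also be deduced from the joint concavity of $\operatorname{tr}S^{1/2}T^{1/2}$, due to Wigner, Yanase and Lieb [10]. Our proof is a direct identity that includes the mean.

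### 5.2 Uniqueness: Other Generators and Other Crossings

**Theorem 2.** *Consider the full or the centered system with any generator class. Suppose a crossing is quasimonotone for all data. Then the generator class is symmetric, and $R=\lambda(\theta)B^{-1}$ for a positive function $\lambda$. See Appendices A.3 and A.4.*

Together with Theorem 1, this gives a complete answer.

**Corollary 1.** *A generator class admits a crossing that is quasimonotone for all data if and only if it is symmetric. In that case, the pure crossings with this property are exactly the maps $\lambda(\theta)F_{ic}$ with $\lambda>0$.*

For pure crossings of the centered system, the conclusion persists if $R$, and hence $\lambda$, may also depend continuously on the discriminator (Appendix A.5).

The symmetric generator is the optimal transport map from the noise to the generated Gaussian. No transport cost appears in our assumptions, so this map is singled out by quasimonotonicity alone. The key step is a converse to the Powers–Størmer inequality [11].

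For the Cholesky generator, the failure extends beyond crossings, even to directions designed with knowledge of the data.

**Proposition 2.** *For the Cholesky generator and every $N\ge2$, there are data and a point $x\ne x^*$ of the full system with $F(x)=x-x^*$. For these data, no map that is orthogonal to $F$ and vanishes at $x^*$ is strictly monotone. See Appendix A.6.*

**Table 1.** Summary of results. Legend: SM = strongly monotone, sM = strictly monotone, PM = pseudomonotone, ✗ = not quasimonotone for some data.

| Generator | System | $F_{cc}$ | $F_{ic}$ |
|---|---|---|---|
| $N=1$ | centered | PM [1] | SM [1] |
| $N=1$ | full | ✗ [1] | SM |
| symmetric, $N\ge2$ | centered | ✗ | SM |
| symmetric, $N\ge2$ | full | ✗ | sM |
| not symmetric | either | ✗ | ✗ |

### 5.3 Reparameterizing the Covariance: Spectral Generators

A covariance $S$ is often trained through a symmetric parameter $\theta=f(S)$, such as $\theta=\log S$. Let $f$ be smooth on $(0,\infty)$ with $f'>0$. Consider the centered system with $m(\theta)=f^{-1}(\theta)$, defined on the convex set of symmetric matrices with spectrum in the range of $f$.

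Recall that $h$ is *operator monotone* if $S\preceq T$ implies $h(S)\preceq h(T)$ for positive definite matrices of every size.

**Theorem 3.** *$F_{ic}$ is quasimonotone, or equivalently monotone, for all $N$ and all $\Sigma$ if and only if*

$$f(s)=f_0+\frac{s}{\sqrt{h(s)}}$$

*for a constant $f_0$ and a positive operator monotone function $h$. See Appendix A.7.*

**Corollary 2.** *For $p>0$, the parameterization $S=\theta^p$ has this property exactly when $1\le p\le2$. The parameterization $S=e^\theta$ does not.*

Indeed, $h(s)=s^{2-2/p}$ is operator monotone exactly when its exponent lies in $[0,1]$. The logarithm fails because it is unbounded below. The two ends of the admissible range are the bilinear game and the LQ-GAN.

The proof uses the kernel metrics on $\mathbb P$ studied by Hiai and Petz [12]. It parallels Petz's classification of monotone metrics [13], which concerns a different contraction property.

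## 6 Conclusion

The factor $1/4a^2$ of [1] is the planar case of inverting the curl. With a symmetric generator, this operation makes the full LQ-GAN monotone in every dimension. Among generator classes and pure crossings, it is the only choice up to a scalar factor.

Our classification does not cover every preconditioner that depends on the discriminator. It also uses orthogonality: the non-orthogonal map $(W_2,\ A^2-\Sigma)$ is monotone for the centered symmetric system. Classifying these larger families is left for future work.

## A Appendix

We use two standard facts about a $C^1$ map $Y$ on an open convex set.

- $Y$ is monotone if and only if $\langle\xi,DY\xi\rangle\ge0$ everywhere. Equivalently, the flow of $-Y$ never lengthens a tangent vector.
- If $Y$ is monotone, then along this flow the speed of a trajectory and the distance between two trajectories are nonincreasing.

### A.1 Quasimonotone Crossings Are Rescaled Monotone Maps

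*Proof of Proposition 1.* With $M(\theta)=BR$,

$$G(w,\theta)=\big(K_Dg+M^\top w,\ \ Rg-K_GB^\top w\big).$$

Take $x=(w,\theta)$ and $x'=(w+v,\theta')$. Let $\Delta=\theta'-\theta$, and let primes denote evaluation at $\theta'$. Then

$$\langle G(x),x'-x\rangle=\langle w,z\rangle+\alpha,\qquad\langle G(x'),x'-x\rangle=\langle w,z'\rangle+\alpha',$$

where $z=Mv+BK_G\Delta$, $z'=M'v+B'K_G'\Delta$, and $\alpha,\alpha'$ do not depend on $w$.

If $z$ and $z'$ are both nonzero, they must be positive multiples of each other. Otherwise some $w$ has $\langle w,z\rangle>0>\langle w,z'\rangle$, and a large multiple of it produces (1).

As $v$ varies, $z$ takes every value, and $z'=Tz+p$ with $T=M'M^{-1}$ and $p$ fixed. If $p\neq0$, then $z=-\epsilon p$ gives $\langle z,z'\rangle<0$ for small $\epsilon>0$. Hence $p=0$. Every nonzero $z$ is then an eigenvector of $T$ with positive eigenvalue, so $T$ is a positive scalar. This shows that $M(\theta)$ is a positive function $\lambda(\theta)$ times a constant matrix.

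Now repeat the argument for the quasimonotone crossing $G/\lambda$. For it, $T=I$ and $z'=z$. When $z\ne0$, the term $\langle w,z\rangle$ takes every real value, so avoiding (1) requires $\alpha'\ge\alpha$. This is the monotonicity inequality. The one value of $v$ with $z=0$ follows by continuity in $v$. ∎

### A.2 The Inverse-Curl Map Is Monotone for the Symmetric Generator

*Proof of Theorem 1.* Let $\beta=b-\mu$. We have

$$B(H,h)=\big(L_AH+bh^\top+hb^\top,\ h\big).$$

Solving $B(H,h)=g$ gives $h=\beta$ and $L_AH=A^2-\Sigma-\beta\beta^\top$. Therefore

$$F_{ic}=\big(W_2,\ w_1,\ \tfrac12A-X,\ \beta\big),\qquad AX+XA=\Sigma+\beta\beta^\top,$$

which is (2). Note that $X=\int_0^\infty e^{-tA}(\Sigma+\beta\beta^\top)e^{-tA}\,dt\succeq0$.

Take a direction $\xi=(v,H,h)$ in the variables $(w,A,b)$, and put $U=L_A^{-1}H$. The derivative $\dot X$ in this direction satisfies

$$L_A\dot X=h\beta^\top+\beta h^\top-HX-XH.$$

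Since $L_A$ is self-adjoint and $H=AU+UA$,

$$\begin{aligned}-\langle\dot X,H\rangle&=2\operatorname{tr}(HXU)-2h^\top U\beta\\&=2\operatorname{tr}(AUXU)+\operatorname{tr}\big(U(AX+XA)U\big)-2h^\top U\beta\\&=2\operatorname{tr}(AUXU)+\operatorname{tr}(U\Sigma U)+\|U\beta\|^2-2h^\top U\beta.\end{aligned}$$

Adding the remaining components completes a square:

$$\langle\xi,DF_{ic}\,\xi\rangle=\|v\|^2+\tfrac12\|H\|^2+\|h-U\beta\|^2+\operatorname{tr}(U\Sigma U)+2\operatorname{tr}(AUXU). \tag{3}$$

**Part 1.** Every term of (3) is nonnegative, because $A\succ0$ and $UXU\succeq0$. If the sum vanishes, then $v=0$ and $H=0$. Hence $U=0$ and $h=0$. The argument remains valid for $\Sigma=0$ and $\mu=y$, which is the single-sample map.

**Part 2.** If $\|\Sigma^{-1/2}\beta\|\le r$, then $\|h\|\le\|h-U\beta\|+r\|U\Sigma^{1/2}\|$. By Cauchy–Schwarz,

$$\|h\|^2\le(1+r^2)\big(\|h-U\beta\|^2+\operatorname{tr}(U\Sigma U)\big).$$

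This gives the stated modulus. In the centered system $h=0$, and the first two terms of (3) suffice. For $N=1$, the last term of (3) equals $(\Sigma+\beta^2)U^2$, and $(h-U\beta)^2+(U\beta)^2\ge h^2/2$.

**Part 3.** Let $A^*=\Sigma^{1/2}$. The centered case gives

$$\langle\tfrac12A-L_A^{-1}\Sigma,\ A-A^*\rangle\ge\tfrac12\|A-A^*\|^2.$$

The terms of $\langle F_{ic}(x),x-x^*\rangle$ that involve $\beta$ are

$$\|\beta\|^2-\beta^\top L_A^{-1}(A-A^*)\beta=\tfrac12\|\beta\|^2+\beta^\top L_A^{-1}(A^*)\beta\ge\tfrac12\|\beta\|^2.$$

The discriminator contributes $\|w\|^2$. ∎

### A.3 The Off-Diagonal Block Must Invert the Curl

*Proof of Theorem 2, first half.* The factor $\lambda$ in Proposition 1 is determined by $BR$ up to a constant, so it does not depend on the data. After dividing by it, we may assume that $G$ is monotone for all data and that $BR=M$ is constant and invertible.

Restricting $G$ to $w=0$ shows that $Y=B^{-1}Mg$ is monotone in $\theta$. Fixing $\theta$ shows that $\langle v,Mv\rangle\ge0$ for all $v$. We prove that $M=cI$ with $c>0$. We treat the full system. For the centered system, delete the mean coordinates and put $s=0$ below.

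For a unit vector $u$ and $s\in\mathbb R$, let $\ell=(uu^\top,-2su)$. Then

$$\langle\ell,m(\theta)\rangle+s^2=\|A^\top u\|^2+(u^\top b-s)^2. \tag{4}$$

Let $m_0=(S_0+b_0b_0^\top,\ b_0)$, where $S_0\succeq0$, $\ker S_0=\mathbb Ru$ and $u^\top b_0=s$. We claim that for all data,

$$\langle\ell,Mm_0\rangle\le\langle\ell,Mm^*\rangle. \tag{5}$$

Suppose instead that $\delta=\langle\ell,M(m_0-m^*)\rangle>0$. Let $m_t$ solve $\dot m_t=-M(m_t-m^*)$ with value $m_0$ at $t=0$. Put $\psi(t)=\langle\ell,m_t\rangle+s^2$, so that $\psi(0)=0$ and $\psi'(0)=-\delta$.

The covariance associated with $m_t$ has a simple zero eigenvalue at $t=0$, and the derivative of this eigenvalue is also $-\delta$. The covariance is therefore positive definite on some interval $[t_0,0)$. On that interval, $\theta_t=m^{-1}(m_t)$ solves $\dot\theta=-Y(\theta)$. Its speed is bounded because $Y$ is monotone.

By (4), $\sqrt{\psi(t)}$ is then Lipschitz on $[t_0,0)$. It tends to zero, so $\psi(t)=O(t^2)$. This contradicts $\psi'(0)=-\delta$ and proves (5).

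By continuity, (5) also holds for $m^*=(yy^\top,y)$ with $y$ arbitrary and $m_0=(y_0y_0^\top,y_0)$ with $u^\top y_0=s$. Thus the polynomial

$$y\mapsto\big\langle M^\top\ell,\ (yy^\top,y)\big\rangle,$$

which has degree at most two, attains its minimum on the entire hyperplane $u^\top y=s$. It must equal a constant plus a multiple of $(u^\top y-s)^2$. In other words, $\ell$ is an eigenvector of $M^\top$.

The vectors $\ell$ form a connected set. The eigenvalue is continuous on this set and takes finitely many values, so it is a constant $c$. The vectors $\ell$ also span the discriminator space, so $M=cI$. Finally, $c>0$ because $M$ is invertible and $\langle v,Mv\rangle\ge0$. ∎

### A.4 The Generator Must Be Symmetric

*Proof of Theorem 2, second half.* Let $\phi:\mathbb P\to\mathcal A$ be the inverse of $A\mapsto AA^\top$. Since $\|\phi(S)\|^2=\operatorname{tr}S$, the origin lies in the closure of $\mathcal A$. As $\mathcal A$ is relatively open and convex, $t\mathcal A\subset\mathcal A$ for $0<t\le1$. Hence $\phi(t^2S)=t\phi(S)$ for these $t$, and therefore for all $t>0$.

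Restrict to $b=\mu=0$. By A.3, the map $A\mapsto B^{-1}(AA^\top-\Sigma)$ is monotone for every $\Sigma\in\mathbb P$. Put $\Sigma=tP$, divide by $t$ and let $t\to\infty$. This shows that $A\mapsto-B^{-1}P$ is monotone for every $P\in\mathbb P$.

The solutions of $\dot A=B^{-1}P$ are the curves $\phi(S+tP)$. They do not separate, so

$$\|\phi(S+P)-\phi(T+P)\|\le\|\phi(S)-\phi(T)\|.$$

Letting $T\to0$ gives

$$\|\phi(S+P)-\phi(P)\|^2\le\operatorname{tr}S. \tag{6}$$

For the symmetric square root, this is a case of the Powers–Størmer inequality. We show that it determines $\phi$.

If $\|S-T\|_{\rm op}<\epsilon$, comparing both matrices with $S+\epsilon I$ gives

$$\|\phi(S)-\phi(T)\|\le(1+\sqrt2)\sqrt{N\epsilon}.$$

So $\phi$ extends continuously to positive semidefinite matrices. Both (6) and $\phi(S)\phi(S)^\top=S$ persist.

Let $T\in\mathbb P$ have a unit eigenvector $u$ with eigenvalue $\tau$. Put $P=\tau uu^\top$, $S=T-P$ and $\Pi=I-uu^\top$. Then

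$$\|\Pi\phi(P)\|^2=\operatorname{tr}(\Pi P)=0,\qquad\|\Pi\phi(T)\|^2=\operatorname{tr}(\Pi T)=\operatorname{tr}S.$$

The component $\Pi(\phi(T)-\phi(P))$ already attains the bound in (6), so the complementary component vanishes:

$$uu^\top\phi(T)=\phi(\tau uu^\top).$$

The same identity holds with $\tau I$ in place of $T$. With $O=\phi(I)$, we obtain

$$uu^\top\phi(T)=uu^\top\phi(\tau I)=\sqrt\tau\,uu^\top O.$$

Summing over an orthonormal eigenbasis of $T$ gives $\phi(T)=T^{1/2}O$, and $OO^\top=I$. ∎

### A.5 Dependence on the Discriminator Does Not Help in the Centered System

Let $R(W_2,A)$ be continuous, invertible and independent of the data. Suppose that $G=(R^\top B^\top W_2,\ Rg)$ is quasimonotone for all $\Sigma$. Quasimonotonicity is preserved by pointwise limits, so scaling $\Sigma$ to infinity shows that $(0,-R\Sigma)$ is quasimonotone.

Suppose $R(W_2,A)\Sigma$ and $R(0,A)\Sigma$ were not positively proportional. Then some $H$ would satisfy

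$$\langle-R(W_2,A)\Sigma,H\rangle>0>\langle-R(0,A)\Sigma,H\rangle.$$

For small $\epsilon>0$, the points $(W_2,A)$ and $(0,A+\epsilon H)$ would satisfy (1), a contradiction.

Hence $R(0,A)^{-1}R(W_2,A)$ has an open set of eigenvectors with positive eigenvalues, so it is a positive scalar. Dividing $G$ by this scalar gives a pure crossing, to which Theorem 2 applies. ∎

### A.6 No Orthogonal Map Is Strictly Monotone for the Cholesky Generator

*Proof of Proposition 2.* With $\operatorname{tril}$ denoting the lower triangular part,

$$F=\big(AA^\top+bb^\top-\Sigma-\mu\mu^\top,\ \ b-\mu,\ \ -2\operatorname{tril}(W_2A),\ \ -2W_2b-w_1\big).$$

For $N=2$, take the data

$$\mu=\begin{bmatrix}-3\\4\end{bmatrix},\qquad\Sigma=\begin{bmatrix}1/4&1\\1&16/3\end{bmatrix},\qquad\text{so that}\qquad A^*=\begin{bmatrix}1/2&0\\2&2/\sqrt3\end{bmatrix}.$$

Let $x$ be given by

$$W_2=\begin{bmatrix}0&2\\2&-1/3\end{bmatrix},\quad w_1=\begin{bmatrix}6\\-7\end{bmatrix},\quad A=\begin{bmatrix}1/2&0\\0&2\sqrt3\end{bmatrix},\quad b=\begin{bmatrix}3\\-3\end{bmatrix}.$$

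The four components of $F(x)$ are

$$\begin{bmatrix}37/4&-9\\-9&21\end{bmatrix}-\begin{bmatrix}37/4&-11\\-11&64/3\end{bmatrix}=W_2,\qquad\begin{bmatrix}6\\-7\end{bmatrix}=w_1,$$

$$\begin{bmatrix}0&0\\-2&4/\sqrt3\end{bmatrix}=A-A^*,\qquad\begin{bmatrix}12\\-14\end{bmatrix}-\begin{bmatrix}6\\-7\end{bmatrix}=b-\mu.$$

So $F(x)=x-x^*$. For $N>2$, pad $A$ and $\Sigma$ with an identity block and everything else with zeros.

If $G$ is orthogonal to $F$ and $G(x^*)=0$, then $\langle G(x)-G(x^*),x-x^*\rangle=\langle G(x),F(x)\rangle=0$. ∎

### A.7 Monotone Spectral Generators Correspond to Operator Monotone Functions

We use three classical results. Call $\kappa$ *operator decreasing* if $-\kappa$ is operator monotone. For positive $\kappa$, this is equivalent to operator monotonicity of $1/\kappa$.

- **Loewner's theorem** [14]. A positive function $\kappa$ on $(0,\infty)$ is operator decreasing if and only if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}\kappa\le0$ on the upper half-plane. Equivalently, $\kappa(z)=\kappa_\infty+\int_{[0,\infty)}\frac{d\nu(t)}{z+t}$ with $\kappa_\infty\ge0$ and $\nu\ge0$. In particular, $s\kappa(s)$ is nondecreasing.
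- **Cauer's representation** [15]. A holomorphic function on $\operatorname{Re}\zeta>0$ that has nonnegative real part and is real on $(0,\infty)$ equals $\alpha\zeta+\int_{[0,\infty)}\frac{\zeta\,d\rho(t)}{\zeta^2+t}$ for some $\alpha\ge0$ and $\rho\ge0$.
- **The Daleckii–Krein formula** [16]. Let $k(s,y)=\big(\frac{f(s)-f(y)}{s-y}\big)^2$, with $k(s,s)=f'(s)^2$. If $S$ has orthonormal eigenpairs $(s_i,u_i)$, then for symmetric $V$,

$$q_S(V):=\|Df(S)V\|^2=\sum_{i,j}k(s_i,s_j)\,(u_i^\top Vu_j)^2.$$

*Proof of Theorem 3.* Since $BR=I$, Proposition 1 shows that quasimonotonicity and monotonicity of $F_{ic}$ are equivalent.

The generator component of $F_{ic}$ is $Df(S)[S-\Sigma]$. By taking limits and sums, it is monotone in $\theta$ for all $\Sigma$ exactly when $Df(S)[S]$ and all the maps $-Df(S)[P]$, $P\succeq0$, are monotone. The corresponding flows are $S\mapsto e^{-t}S$ and $S\mapsto S+tP$. The condition is therefore

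$$\text{(i)}\ \ q_{S+P}\le q_S\ \text{ for } P\succeq0,\qquad\qquad\text{(ii)}\ \ c^2q_{cS}\le q_S\ \text{ for }0<c\le1.$$

**Step 1: (i) and (ii) hold for all $N$ if and only if $k(\cdot,y)$ is operator decreasing for every $y>0$.**

For $S=S_1\oplus[y]$ and $V=\begin{bmatrix}0&v\\v^\top&0\end{bmatrix}$, we have $q_S(V)=2v^\top k(S_1,y)v$. So (i) implies that $k(\cdot,y)$ is operator decreasing.

Conversely, let $T\in\mathbb P$ have orthonormal eigenpairs $(t_j,e_j)$, and consider

$$\sum_{i,j}k(s_i,t_j)\,(u_i^\top Ve_j)^2=\sum_j(Ve_j)^\top k(S,t_j)\,(Ve_j).$$

The right side decreases in $S$, and the left side is symmetric in $S$ and $T$. The expression thus decreases in each argument, which gives (i). Since $s\,k(s,y)$ is nondecreasing in $s$ and $k$ is symmetric, $c^2k(cs,cy)\le k(s,y)$. This gives (ii).

**Step 2: Necessity.**

Let $y\to0$. If $f(0+)=-\infty$, then $k(s,y)/f(y)^2\to s^{-2}$. This limit is not operator decreasing, because $s\cdot s^{-2}$ decreases. Hence $f_0=f(0+)$ is finite. The limit $\big((f(s)-f_0)/s\big)^2$ is then positive and operator decreasing, and its reciprocal is the required $h$.

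**Step 3: Sufficiency.**

Assume $f(s)=s\,r(s)$, where $r>0$ and $r^2$ is operator decreasing. By Loewner's theorem, the principal square root extends $r$ to the slit plane with $\operatorname{Re}r\ge0$, and $\operatorname{Im}r\le0$ on the upper half-plane. Both representations therefore apply:

$$r(z)=r_\infty+\int\frac{d\nu(t)}{z+t},\qquad r(\zeta^2)=\int\frac{\zeta\,d\rho(t)}{\zeta^2+t}.$$

The term $\alpha\zeta$ is absent because $r$ is nonincreasing on $(0,\infty)$.

Let $r_y(z)=\frac{f(z)-f(y)}{z-y}$. The two representations give

$$r_y(z)=r_\infty+\int\frac{t\,d\nu(t)}{(y+t)(z+t)},\qquad r_y(\zeta^2)=\int\Big[\frac{y}{\zeta+\sqrt y}+\frac{t\zeta}{\zeta^2+t}\Big]\frac{d\rho(t)}{y+t}.$$

On the upper half-plane, the first formula shows $\operatorname{Im}r_y\le0$ and the second shows $\operatorname{Re}r_y\ge0$. Hence $\operatorname{Im}(r_y^2)\le0$ there. By Loewner's theorem, $k(\cdot,y)=r_y^2$ is operator decreasing, and Step 1 completes the proof. ∎
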